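# A SHORT CONVERGENCE PROOF FOR A PRIMAL-DUAL INTERIOR-POINT METHOD IN PDE-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** M. Ulbrich and S. Ulbrich proved that a primal-dual interior-point method with smoothing step converges R-linearly, and for suitable barrier parameters R-superlinearly, for optimal control problems with box constraints in $L^p$. Their theorem requires a smoothing structure from $L^p$ to $L^q$ with $2\le p<q<\infty$, a convex reduced objective, uniform coercivity of the reduced Hessian near the central path, strict complementarity, and a starting point close to the path. We give a short, self-contained proof under the same hypotheses. One pointwise monotonicity inequality yields both the smoothing property and the Hölder continuity of the central path, and a symmetric scaling reduces the Newton system to the Lax–Milgram lemma. Under strong strict complementarity, the R-order obtained is at least the original one.

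## 1. Introduction

We consider path-following for optimal control problems with pointwise bounds on the control. If the adjoint state is only known to lie in $L^q$ with $q<\infty$, the central path need not stay uniformly away from the bounds, and a Newton step may leave the feasible set however much it is damped. M. Ulbrich and S. Ulbrich [10] overcame this by following each primal-dual Newton step with a smoothing step. Their main result, [10, Thm. 9.9], states that the resulting method converges globally with R-linear rate and locally with R-superlinear rate. It assumes convexity, coercivity near the central path, and strict complementarity. Here "globally" means that the initial barrier parameter need not be small; the initial point must be close to the corresponding point of the path.

Our aim is a simpler proof of this theorem, including the existence and regularity of the central path. No result of [10] is used. Three arguments replace most of the original analysis.

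1. *Monotonicity.* In [10], Hölder continuity of the path is reached through continuity of the multipliers, continuity of the path, invertibility of the Newton operator at midpoints of two neighborhoods, and difference quotients. We obtain it directly from the scalar inequality (3.2). Together with an explicit formula for the multipliers, the same inequality gives the smoothing property without case distinctions.
2. *Symmetric scaling.* The uniform invertibility of the Newton operator rests in [10] on a partition of the domain into four sets. After a symmetric scaling, it follows from the single estimate (5.6).
3. *A pointwise comparison with the limit.* Inequality (5.7) bounds the complementarity remainder uniformly in the barrier parameter. No estimates for level sets along the path are needed.

We briefly review related work and the origin of the tools. Weiser [11] proved linear convergence of a primal-dual method in an $L^\infty$-setting. Pointwise elimination of the control underlies the primal method of Weiser, Gänzler, and Schiela [12], whose superlinear convergence was shown by Schiela and Weiser [7]. Apart from [10], these two papers are the closest to ours, but they concern a different iteration. The same holds for the recent proximal methods [1, 2]. We know of no earlier proof of [10, Thm. 9.9] other than the original one.

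The algorithm and its setting are those of [10]. We also keep from there the error equation (5.2), the observation that one factor of the complementarity remainder is always small, the separate treatment of the nearly degenerate set, and the radius used in the final induction. Smoothing steps appear earlier in [4, 9]. Exploiting a norm gap by Hölder's inequality is familiar from semismooth Newton methods [3, 6, 8]. Monotonicity arguments along a central path are standard for finite-dimensional complementarity problems (see [5] for that setting), and we claim no novelty for the elementary inequality (3.2) itself.

Section 2 states the problem and the assumptions. The smoothing step is studied in section 3, the central path in section 4, and the Newton step in section 5. Section 6 contains the algorithm and the convergence theorem. The $L^\infty$-method without smoothing, also studied in [10], is not treated here.

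**Notations.** We write $\|\cdot\|_t$ for the norm of $L^t=L^t(\Omega)$, $(f,v)=\int_\Omega fv\,d\xi$, $\operatorname{leb}$ for Lebesgue measure, and $f^\pm=\max(\pm f,0)$. Relations between functions hold almost everywhere. Subscripts on $J$, $c$, and $\ell$ denote partial derivatives. The generic constant $C$ may depend on the data and on the fixed parameters $\gamma,\mu_{-\infty},\mu_0,\rho_0,\alpha$ introduced below, but not on the current point or barrier parameter.

## 2. The control problem and its function space setting

Let $\Omega\subset\mathbb R^n$ be a bounded domain, $2\le p<q<\infty$, and $a,b\in L^\infty$ with $b-a\ge\nu>0$. Given Banach spaces $Y,\Lambda$ and maps $J:Y\times L^p\to\mathbb R$, $c:Y\times L^p\to\Lambda$, consider

$$\min J(y,u)\quad\text{s.t.}\quad c(y,u)=0,\quad u\in\mathcal B:=\{u\in L^p: a\le u\le b\}.\tag{2.1}$$

### 2.1. Assumptions

Let $\Sigma\subset\Lambda^*$ and $V\subset Y^*$ be continuously embedded Banach spaces. We put

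$$x=(y,u,\lambda),\qquad X_t=Y\times L^t\times\Sigma,\qquad X_{\mathcal B}=Y\times\mathcal B\times\Sigma,$$

and equip $X_t$ with the sum norm. The Lagrangian and the reduced Hessian are

$$\ell(x)=J(y,u)+\langle\lambda,c(y,u)\rangle,$$

$$\hat H(x)=\ell_{uu}+c_u^*c_y^{-*}\ell_{yy}c_y^{-1}c_u-c_u^*c_y^{-*}\ell_{yu}-\ell_{uy}c_y^{-1}c_u .$$

The following assumptions hold throughout.

**(H1)** $J$ and $c$ are twice continuously differentiable. For all $u$ in an open neighborhood of $\mathcal B$ in $L^p$, the operator $c_y(y,u)$ is invertible for every $y$, and $c(y,u)=0$ has exactly one solution $\hat y(u)$. The set $\hat y(\mathcal B)$ is bounded.

**(H2)** The maps $c:X_p\to\Lambda$, $\ell_y:X_p\to V$, and $\ell_u:X_q\to L^q$ are differentiable. On bounded subsets of $X_{\mathcal B}$ their derivatives are Lipschitz continuous, and $c_y^{-1}\in\mathcal L(\Lambda,Y)$ and $c_y^{-*}\in\mathcal L(V,\Sigma)$ are uniformly bounded.

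**(H3)** On $X_{\mathcal B}$ we have

$$\ell_u(x)=\beta(u)+g(x),\qquad \hat H(x)=\beta'(u)I+H_s(x).$$

Here $\beta\in C^1(\mathbb R)$, $\beta'\ge\alpha_0>0$, and $g:X_p\to L^q$ is Lipschitz continuous on bounded sets. The operators $H_s(x)\in\mathcal L(L^2,L^q)$ are uniformly bounded on bounded subsets of $X_{\mathcal B}$.

**(H4)** The reduced objective $\hat J(u)=J(\hat y(u),u)$ is convex on $\mathcal B$.

Let $\beta_1$ be the maximum of $\beta'$ on $[\operatorname{ess\,inf}a,\operatorname{ess\,sup}b]$. Since $X_{\mathcal B}$ is convex, the three maps in (H2) and their derivatives are bounded and Lipschitz continuous on its bounded subsets.

REMARK 2.1. These conditions follow from the hypotheses of [10, Thm. 9.9]. Condition (H1) and the statements on $c$ and $c_y^{-1}$ are contained in (A1)–(A3) there. The rest of (H2) follows from parts 1–4 of (A5)$_q$, because $\ell_y=J_y+c_y^*\lambda$. Condition (H3) consists of parts 5 and 6, and (H4) is assumed in the theorem. Its two remaining hypotheses are (H5) and (H6) below.

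For $u\in\mathcal B$, let $\hat\lambda(u)=-(c_y^{-*}J_y)(\hat y(u),u)$ and $\hat x(u)=(\hat y(u),u,\hat\lambda(u))$.

LEMMA 2.2. *The map $\hat x:(\mathcal B,\|\cdot\|_p)\to X_p$ is bounded and Lipschitz continuous. Moreover, $\hat J$ is twice continuously differentiable near $\mathcal B$, and for $u\in\mathcal B$, $v\in L^p$,*

$$\hat J'(u)=\ell_u(\hat x(u))\in L^q,\qquad \hat J''(u)[v,v]=(v,\hat H(\hat x(u))v).$$

*Proof.* By the implicit function theorem, $\hat y$ is $C^2$ with $\hat y'=-c_y^{-1}c_u$. This derivative is bounded on $\mathcal B$, so $\hat y$ is Lipschitz continuous there. Since $J_y=\ell_y(y,u,0)$ is bounded in $V$, the set $\hat\lambda(\mathcal B)$ is bounded in $\Sigma$. Lipschitz continuity of $\hat\lambda$ follows from (H2) and

$$\hat\lambda(u)-\hat\lambda(u')=-c_y^{-*}(\hat y(u),u)\big[\ell_y(\hat y(u),u,\hat\lambda(u'))-\ell_y(\hat x(u'))\big].$$

Differentiating $\ell_y(\hat x(u))=0$ in $Y^*$ gives $\hat\lambda'=-c_y^{-*}(\ell_{yy}\hat y'+\ell_{yu})$. The formulas for $\hat J'$ and $\hat J''$ now follow by the chain rule. □

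### 2.2. Perturbed optimality system

We write $u_a=u-a$, $u_b=b-u$, and $w=(x,z_a,z_b)$. The space $W_q=X_q\times L^q\times L^q$ carries the norm

$$\|w\|_{W_q}=\|y\|_Y+\|\lambda\|_\Sigma+\Big\|\sqrt{u^2+z_a^2+z_b^2}\Big\|_q .$$

For $\mu\ge0$, define

$$F_\mu(w)=\big(\ell_y(x),\ \ \ell_u(x)+z_b-z_a,\ \ c(y,u),\ \ u_az_a-\mu,\ \ u_bz_b-\mu\big).$$

We denote its linearization by $DF_\mu(w)$, where the last two components are linearized pointwise.

Fix $\gamma\in(0,1)$ and $0<\mu_0\le\mu_{-\infty}$, and put $K_\mu=2\max(\mu_{-\infty},\mu/\gamma)/\nu$. The neighborhood $N(\mu)$, called $N_{-\infty,q}(\mu)$ in [10], consists of all $w\in W_q$ with $u\in\mathcal B$ and

$$\begin{gathered}u_az_a\ge\gamma\mu,\qquad u_bz_b\ge\gamma\mu,\\ z_a\le K_\mu\ \text{ on }\{u_a>u_b\},\qquad z_b\le K_\mu\ \text{ on }\{u_b>u_a\},\\ \min(z_a,z_b)\le K_\mu\ \text{ on }\{u_a=u_b\}.\end{gathered}\tag{2.2}$$

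## 3. The smoothing step

We call a triple $(u,z_a,z_b)$ *$\mu$-centered* if $a<u<b$ and $u_az_a=u_bz_b=\mu$. For such a triple we set

$$\zeta=z_a-z_b=\frac{\mu}{u-a}-\frac{\mu}{b-u}.$$

At each point of $\Omega$, this is a strictly decreasing function of $u$ that maps $(a,b)$ onto $\mathbb R$.

LEMMA 3.1. *Let $(u,z_a,z_b)$ be $\mu$-centered and $(u',z_a',z_b')$ be $\mu'$-centered. Then*

$$z_a=\zeta^++\frac{\mu}{\max(u_a,u_b)},\qquad z_b=\zeta^-+\frac{\mu}{\max(u_a,u_b)},\tag{3.1}$$

*where $\max(u_a,u_b)\ge\nu/2$, and*

$$(u-u')(\zeta-\zeta')\le2\big(\sqrt\mu-\sqrt{\mu'}\big)^2.\tag{3.2}$$

*Proof.* The fraction in (3.1) equals $\min(z_a,z_b)$, which proves (3.1). For $i\in\{a,b\}$, the arithmetic-geometric mean inequality gives

$$(u_i-u_i')(z_i-z_i')=\mu+\mu'-u_iz_i'-u_i'z_i\le\mu+\mu'-2\sqrt{\mu\mu'}.$$

Adding the two inequalities gives (3.2). □

For $x\in X_p$, let $(u^s,z_a^s,z_b^s)$ be the $\mu$-centered triple with

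$$\zeta^s=\beta(u^s)+g(x).\tag{3.3}$$

As $\beta$ is increasing, this scalar equation has a unique solution at almost every $\xi$. The solution depends continuously on $(a(\xi),b(\xi),g(x)(\xi))$ and is therefore measurable. The smoothing operator of [10] is

$$Q_\mu(x)=(y,u^s,\lambda,z_a^s,z_b^s).$$

For $w=(x,z_a,z_b)$ we also write $Q_\mu(w)=Q_\mu(x)$.

LEMMA 3.2. *If $x\in X_p$ and $0<\mu'\le\mu\le\mu_0$, then $Q_\mu(x)\in N(\mu')$. For every bounded subset of $X_p$ there is $C$ such that, for $x,x'$ in this set and $\mu,\mu'\in(0,\mu_0]$,*

$$\|Q_\mu(x)-Q_{\mu'}(x')\|_{W_q}\le C\big(\|x-x'\|_{X_p}+|\sqrt\mu-\sqrt{\mu'}|\big).\tag{3.4}$$

*Proof.* By (3.3) and (3.1), $z_a^s,z_b^s\in L^q$. Both complementarity products equal $\mu\ge\gamma\mu'$. Where $u_a^s\ge u_b^s$ we have $z_a^s\le2\mu/\nu\le K_{\mu'}$, and likewise with $a$ and $b$ exchanged. Thus $Q_\mu(x)\in N(\mu')$.

Let $\Delta$ denote differences between the quantities for $(x,\mu)$ and for $(x',\mu')$, and put $\theta=|\sqrt\mu-\sqrt{\mu'}|$. By (3.3) and (3.2),

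$$\alpha_0|\Delta u^s|^2\le\Delta u^s\,(\Delta\zeta^s-\Delta g)\le2\theta^2+|\Delta u^s|\,|\Delta g|.$$

Hence $|\Delta u^s|\le C(\theta+|\Delta g|)$. The same bound holds for $\Delta\zeta^s$ by (3.3). It then holds for $\Delta z_a^s$ and $\Delta z_b^s$ by (3.1), since $|\mu-\mu'|\le2\sqrt{\mu_0}\,\theta$. Taking $L^q$-norms and using the Lipschitz continuity of $g$ proves (3.4). □

## 4. Existence and Hölder continuity of the central path

LEMMA 4.1. *For each $\mu\in(0,\mu_0]$, the system $F_\mu(w)=0$, $u\in\mathcal B$, has exactly one solution $w(\mu)\in W_q$. It satisfies*

$$x(\mu)=\hat x(u(\mu)),\qquad \zeta(\mu)=\hat J'(u(\mu)),\qquad w(\mu)=Q_\mu(x(\mu)).\tag{4.1}$$

*Proof.* The system says precisely that $x=\hat x(u)$ and that $(u,z_a,z_b)$ is $\mu$-centered with $\zeta=\hat J'(u)$. By (H3), a solution therefore satisfies (4.1). For two solutions, convexity gives $(u-u',\zeta-\zeta')\ge0$, whereas the integrand is negative on $\{u\ne u'\}$. This proves uniqueness.

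For existence, let $\Phi(v)=-\int_\Omega(\ln v_a+\ln v_b)\,d\xi$ for $v\in\mathcal B$. The integrand of $\Phi$ is bounded below, so $\Phi$ is lower semicontinuous in $L^p$ by Fatou's lemma. It is also convex, and finite at $(a+b)/2$. Hence $\hat J+\mu\Phi$ has a minimizer $u$ on the weakly compact set $\mathcal B$. For $v\in\mathcal B$ and $0<t\le1$, minimality and the convexity of $\Phi$ give

$$0\le t^{-1}\big(\hat J(u+t(v-u))-\hat J(u)\big)+\mu\big(\Phi(v)-\Phi(u)\big).$$

Letting $t\searrow0$ shows that $u$ minimizes

$$v\in\mathcal B\ \mapsto\ \int_\Omega\big(\hat J'(u)\,v-\mu\ln v_a-\mu\ln v_b\big)\,d\xi .$$

The integrand has a unique pointwise minimizer. It is given by $\mu/v_a-\mu/v_b=\hat J'(u)$ and is measurable, so it coincides with $u$. Thus the $\mu$-centered triple determined by $u$ has $\zeta=\hat J'(u)\in L^q$, and $z_a,z_b\in L^q$ by (3.1). □

From now on we impose the coercivity hypothesis [10, (9.6)].

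**(H5)** There are $\alpha,\rho_0>0$ such that $(v,\hat H(x)v)\ge\alpha\|v\|_2^2$ for all $v\in L^2$, all $\mu\in(0,\mu_0]$, and all $w\in N(\mu)$ with $\|w-w(\mu)\|_{W_q}\le\rho_0$.

LEMMA 4.2. *There is $L>0$ such that*

$$\|w(\mu)-w(\mu')\|_{W_q}\le L\,|\sqrt\mu-\sqrt{\mu'}|\qquad\forall\,\mu,\mu'\in(0,\mu_0].\tag{4.2}$$

*The limit $\bar w=\lim_{\mu\searrow0}w(\mu)$ exists in $W_q$ and satisfies $\|w(\mu)-\bar w\|_{W_q}\le L\sqrt\mu$. It is a KKT point, and $(\bar y,\bar u)$ solves (2.1) globally.*

*Proof.* Write $u=u(\mu)$, $u'=u(\mu')$, and $\theta=|\sqrt\mu-\sqrt{\mu'}|$. Put

$$u^t=u+t(u'-u),\qquad w^t=(\hat x(u^t),z_a(\mu),z_b(\mu)).$$

We first check that (H5) applies on an initial part of this segment. By Lemma 2.2 and the boundedness of $\mathcal B$ in $L^\infty$, we have $\|w^t-w(\mu)\|_{W_q}\le C_0t$ with $C_0$ independent of $\mu,\mu'$. Let

$$0\le t\le t_0:=\min\{(1-\gamma)/2,\ \rho_0/C_0\}.$$

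Then $u_a^tz_a(\mu)\ge(1-t)\mu\ge\gamma\mu$. On $\{u_a^t\ge u_b^t\}$ we have $u_a\ge(\frac12-t)(b-a)\ge\gamma\nu/2$, and so $z_a(\mu)\le K_\mu$. The same holds with $a$ and $b$ exchanged. Thus $w^t\in N(\mu)$.

Using (H5) for $t\le t_0$, convexity for $t>t_0$, and then (4.1) and (3.2), we obtain

$$t_0\alpha\|u-u'\|_2^2\le\int_0^1\hat J''(u^t)[u'-u,u'-u]\,dt=\big(u-u',\zeta(\mu)-\zeta(\mu')\big)\le2\operatorname{leb}(\Omega)\,\theta^2 .$$

Hence $\|u-u'\|_2\le C\theta$. Next, (4.1), (3.4), and Lemma 2.2 give

$$\|w(\mu)-w(\mu')\|_{W_q}\le C\big(\|u-u'\|_p+\theta\big)\le\tfrac12\|u-u'\|_q+C\big(\|u-u'\|_2+\theta\big).$$

The second step uses interpolation between $L^2$ and $L^q$ and Young's inequality, which apply because $2\le p<q$. Absorbing the first term on the right proves (4.2), and with it the existence of $\bar w$ and the error bound.

Passing to the limit gives $F_0(\bar w)=0$, $\bar u\in\mathcal B$, and $\bar z_a,\bar z_b\ge0$. For $v\in\mathcal B$ it follows that

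$$(\hat J'(\bar u),v-\bar u)=(\bar z_a,v-a)+(\bar z_b,b-v)\ge0.$$

So $\bar u$ is optimal by (H4). □

## 5. Analysis of the primal-dual Newton step

In this section, $\mu\in(0,\mu_0]$, $w\in N(\mu)$, and $\varepsilon:=\|w-w(\mu)\|_{W_q}\le\rho_0$. In particular, $x$ lies in a fixed bounded subset of $X_{\mathcal B}$. Let $\delta=(\delta_u,\delta_a,\delta_b)$ be the $(u,z_a,z_b)$-part of $w-w(\mu)$, and let $|\delta|$ be its pointwise Euclidean norm. We define

$$d=\min(u_a+z_a,\ u_b+z_b),\qquad \chi=\frac{|\delta|}{d+|\delta|}\in[0,1],\qquad r=\frac{pq}{q-p}.$$

By (2.2), $d\ge2\sqrt{\gamma\mu}$.

### 5.1. Solution of the Newton system

LEMMA 5.1. *The equation $DF_\mu(w)s=-F_\mu(w)$ has a unique solution $s\in W_q$. The $(y,u,\lambda)$-part $x_+$ of $w+s$ satisfies*

$$\|x_+-x(\mu)\|_{X_p}\le C\,(\varepsilon+\|\chi\|_r)\,\varepsilon.\tag{5.1}$$

*Proof.* We proceed in three steps.

*Elimination.* In terms of $e=w+s-w(\mu)$, the Newton equation reads

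$$DF_\mu(w)e=DF_\mu(w)(w-w(\mu))-F_\mu(w)+F_\mu(w(\mu)),$$

that is,

$$\begin{pmatrix}\ell_{yy}&\ell_{yu}&c_y^*&0&0\\ \ell_{uy}&\ell_{uu}&c_u^*&-I&I\\ c_y&c_u&0&0&0\\ 0&z_a&0&u_a&0\\ 0&-z_b&0&0&u_b\end{pmatrix}\begin{pmatrix}e_y\\e_u\\e_\lambda\\e_a\\e_b\end{pmatrix}=\begin{pmatrix}R_y\\R_u\\R_\lambda\\ \delta_u\delta_a\\-\delta_u\delta_b\end{pmatrix}.\tag{5.2}$$

By (H2), the Taylor remainders satisfy $\|R_y\|_V+\|R_u\|_q+\|R_\lambda\|_\Lambda\le C\varepsilon^2$. The third and first rows are equivalent to

$$e_y=c_y^{-1}(R_\lambda-c_ue_u),\qquad e_\lambda=c_y^{-*}(R_y-\ell_{yy}e_y-\ell_{yu}e_u),$$

so that

$$\|e_y\|_Y+\|e_\lambda\|_\Sigma\le C(\varepsilon^2+\|e_u\|_p).\tag{5.3}$$

The second row becomes $\hat He_u+e_b-e_a=R$, where

$$R=R_u-\ell_{uy}c_y^{-1}R_\lambda-c_u^*c_y^{-*}(R_y-\ell_{yy}c_y^{-1}R_\lambda),\qquad \|R\|_q\le C\varepsilon^2.$$

Now set

$$D=\frac{z_a}{u_a}+\frac{z_b}{u_b},\qquad M=\frac1{\beta'(u)+D}\in(0,1/\alpha_0].$$

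Solving the last two rows pointwise for $e_a$ and $e_b$ leaves

$$(I+MH_s)e_u=f:=M\Big(R+\frac{\delta_u\delta_a}{u_a}+\frac{\delta_u\delta_b}{u_b}\Big).\tag{5.4}$$

*The right-hand side.* For $i\in\{a,b\}$, let $d_i=u_i+z_i\ge d$. Then $M/u_i\le1/(\alpha_0u_i+z_i)\le C/d_i$. At each point, one of $u_i(\mu)$ and $z_i(\mu)$ is at most $\sqrt\mu\le d_i/\sqrt\gamma$. Since also $0<u_i,z_i\le d_i$, we get

$$\min(|\delta_u|,|\delta_i|)\le\min\big(d_i/\sqrt\gamma,\ |\delta|\big)\le\frac{C\,d_i|\delta|}{d_i+|\delta|}\le C\,d_i\,\chi .$$

Consequently,

$$|f|\le C(|R|+\chi|\delta|).\tag{5.5}$$

In particular $f\in L^q$, and Hölder's inequality gives $\|f\|_p\le C(\varepsilon+\|\chi\|_r)\varepsilon$.

*The operator.* Consider $T=I+M^{1/2}H_sM^{1/2}\in\mathcal L(L^2,L^2)$. From $H_s=\hat H-\beta'(u)I$ and (H5) we obtain

$$(v,Tv)\ge\int_\Omega\frac{\alpha+D}{\beta'(u)+D}\,v^2\,d\xi\ge\min(1,\alpha/\beta_1)\,\|v\|_2^2.\tag{5.6}$$

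By the Lax–Milgram lemma, $T^{-1}$ exists and is uniformly bounded. The classical identity $(I+AB)^{-1}=I-A(I+BA)^{-1}B$ shows that $I+MH_s$ is invertible on $L^2$, with uniformly bounded inverse

$$I-M^{1/2}T^{-1}M^{1/2}H_s.$$

Hence (5.4) has a unique solution, and $\|e_u\|_2\le C\|f\|_2$. Since $e_u=f-MH_se_u$ and $H_s$ maps $L^2$ into $L^q$, we conclude that $e_u\in L^q$ and $\|e_u\|_p\le C\|f\|_p$. Together with (5.3) and (5.5), this gives (5.1).

It remains to check that $e_a,e_b\in L^q$. Their difference $e_b-e_a=R-\hat He_u$ lies in $L^q$. By (2.2), at almost every point there is $i\in\{a,b\}$ with $u_i\ge\nu/2$ and $z_i\le K_{\mu_0}$. For this $i$, (5.2) and $|\delta_u|\le b-a$ give $|e_i|\le C(|\delta|+|e_u|)$. Thus both functions lie in $L^q$. □

### 5.2. A uniform estimate for the smoothed step

Define

$$\bar d=\min(\bar u_a+\bar z_a,\ \bar u_b+\bar z_b),\qquad \omega(t)=\operatorname{leb}(\{\bar d\le t\}),\qquad m=\min(r,q/2).$$

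Our last assumption is strict complementarity.

**(H6)** $\bar d>0$ almost everywhere. Equivalently, $\omega(t)\to0$ as $t\searrow0$.

As in [10], *strong strict complementarity* with exponent $\kappa>0$ means that $\omega(t)\le C_ct^\kappa$ for some $C_c$ and all $t\ge0$.

LEMMA 5.2. *For all $t>0$ we have $\|\chi\|_r^r\le\omega(t)+C(\varepsilon/t)^m$.*

*Proof.* Let $E$ be the pointwise Euclidean norm of the $(u,z_a,z_b)$-part of $w(\mu)-\bar w$, and put $h=2+E/\sqrt{\gamma\mu}$. Lemma 4.2 gives $\|h\|_q\le C$. By the triangle inequality and $d\ge2\sqrt{\gamma\mu}$,

$$\bar d\le d+2|\delta|+2E\le h\,(d+|\delta|).\tag{5.7}$$

Thus $\chi\le h|\delta|/t$ on $\{\bar d>t\}$. Since $\chi\le1$ and $m\le r$,

$$\int_\Omega\chi^r\,d\xi\le\omega(t)+t^{-m}\int_\Omega(h|\delta|)^m\,d\xi .$$

As $m\le q/2$, the last integral is at most $C(\|h\|_q\,\varepsilon)^m$. □

COROLLARY 5.3. *There is a nondecreasing function $\psi:(0,\infty)\to(0,\infty)$, independent of $\mu$ and $w$, with $\psi(\varepsilon)\to0$ as $\varepsilon\searrow0$, such that the Newton step $s$ satisfies*

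$$\|Q_\mu(w+s)-w(\mu)\|_{W_q}\le\psi(\varepsilon)\,\varepsilon,\tag{5.8}$$

*where $\psi(0):=0$. Under strong strict complementarity, $\psi(\varepsilon)=O(\varepsilon^\eta)$ as $\varepsilon\searrow0$, with*

$$\eta=\frac{\kappa(q-p)}{pq+\kappa\max(q-p,\,2p)}.\tag{5.9}$$

*Proof.* By (5.1), $x_+$ lies in a fixed bounded subset of $X_p$. Hence (4.1), (3.4), (5.1), and Lemma 5.2 give (5.8) with

$$\psi(\varepsilon)=C\Big(\varepsilon+\inf_{t>0}\big(\omega(t)+(\varepsilon/t)^m\big)^{1/r}\Big).$$

The choice $t=\sqrt\varepsilon$ and (H6) show that $\psi(\varepsilon)\to0$. Under strong strict complementarity, take $t=\varepsilon^{m/(m+\kappa)}$. This gives $\psi(\varepsilon)=O(\varepsilon+\varepsilon^\eta)$ with $1/\eta=r/\kappa+r/m>1$, which is (5.9). □

## 6. Global linear and local superlinear convergence

The method of [10, sec. 9.3] can be stated as follows.

**Algorithm PDPFS.** Given $w_0\in N(\mu_0)$, repeat for $k=0,1,2,\dots$:

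1. Compute $s_k$ from $DF_{\mu_k}(w_k)s_k=-F_{\mu_k}(w_k)$.
2. Set $w_{k+1}=Q_{\mu_k}(w_k+s_k)$.
3. Select $\sigma_k\in(0,1]$ and set $\mu_{k+1}=\sigma_k\mu_k$.

THEOREM 6.1. *Assume (H1)–(H6), and let $L$ and $\bar w$ be as in Lemma 4.2. There are $\bar\rho\in(0,\rho_0]$ and a nondecreasing function $\underline\sigma:(0,\mu_0]\to(0,1)$, with $\underline\sigma(\mu)\to0$ as $\mu\searrow0$, that have the following property.*

*Let $w_0\in N(\mu_0)$ satisfy $\|w_0-w(\mu_0)\|_{W_q}\le\bar\rho$, and let $\sigma_k\ge\bar\sigma_{\min,k}:=\underline\sigma(\mu_k)$ for all $k$. Then Algorithm PDPFS is well defined, $w_k\in N(\mu_k)$, and, with $\mu_{-1}:=\mu_0$,*

$$\|w_k-w(\mu_k)\|_{W_q}\le2L\sqrt{\mu_{k-1}},\qquad \|w_k-\bar w\|_{W_q}\le3L\sqrt{\mu_{k-1}}.\tag{6.1}$$

*Suppose in addition that $\sigma_k\le\sigma_{\max}$ for all $k$, where $\sigma_{\max}\in(\underline\sigma(\mu_0),1)$ is fixed. Then:*

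(a) *We have $\mu_k\le\sigma_{\max}^k\mu_0$ and $\sigma_{\max}>\bar\sigma_{\min,k}\searrow0$, and $w_k\to\bar w$ R-linearly in $W_q$.*

(b) *If $\sigma_k\to0$, for instance if $\sigma_k=O(\bar\sigma_{\min,k})$, the convergence is R-superlinear.*

(c) *Under strong strict complementarity, $\bar\sigma_{\min,k}=O(\mu_k^\eta)$ with $\eta$ from (5.9). The choice $\sigma_k=O(\bar\sigma_{\min,k})$ then gives convergence with R-order at least $1+\eta$.*

*Proof.* Choose $\tau\in(0,\rho_0]$ with $\psi(\tau)\le1/4$, and define

$$\rho(\mu)=\min(\tau,2L\sqrt\mu),\qquad \bar\rho=\rho(\mu_0),\qquad \underline\sigma(\mu)=\Big(\max\Big\{2\psi(\rho(\mu)),\ 1-\frac{\tau}{2L\sqrt\mu}\Big\}\Big)^2 .$$

The function $\underline\sigma$ is nondecreasing, takes values in $(0,1)$, and equals $4\psi(2L\sqrt\mu)^2$ for small $\mu$. In particular, it tends to zero.

Write $\rho_{k}^-=\rho(\mu_{k-1})$. The first entry of the maximum guarantees

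$$2\psi(\rho_k^-)\sqrt{\mu_{k-1}}\le\sqrt{\mu_k}\tag{6.2}$$

for $k\ge1$. For $k=0$, this inequality follows from $\psi(\tau)\le1/4$.

We show by induction that $w_k\in N(\mu_k)$ and $\|w_k-w(\mu_k)\|_{W_q}\le\rho_k^-$. This holds for $k=0$ by assumption. If it holds for $k$, then $s_k$ exists by Lemma 5.1, and $w_{k+1}\in N(\mu_{k+1})$ by Lemma 3.2. By (5.8) and (6.2),

$$\|w_{k+1}-w(\mu_k)\|_{W_q}\le\psi(\rho_k^-)\,\rho_k^-\le\min\big(\tau/2,\ L\sqrt{\mu_k}\big)=\tfrac12\rho(\mu_k).$$

By (4.2) and the second entry of the maximum,

$$\|w(\mu_k)-w(\mu_{k+1})\|_{W_q}\le L(1-\sqrt{\sigma_k})\sqrt{\mu_k}\le\min\big(\tau/2,\ L\sqrt{\mu_k}\big)=\tfrac12\rho(\mu_k).$$

Adding these estimates completes the induction and proves the first bound in (6.1). The second follows from $\|w(\mu_k)-\bar w\|_{W_q}\le L\sqrt{\mu_k}$.

Consecutive terms of the majorant $3L\sqrt{\mu_{k-1}}$ have ratio $\sqrt{\sigma_{k-1}}$. This gives (a) and (b). In case (c), Corollary 5.3 yields $\underline\sigma(\mu)=O(\mu^\eta)$. Hence $\mu_{k+1}=O(\mu_k^{1+\eta})$, and the majorant converges with order at least $1+\eta$. □

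REMARK 6.2. Theorem 6.1 contains [10, Thm. 9.9]. The lower bounds $\bar\sigma_{\min,k}$ are functions of $\mu_k$ there as well; see [10, (9.29)]. It remains only to compare the exponents. With $\kappa'=\min(1,\kappa)$ and $m'=\min(p,q-p)$, the exponent in [10, (9.10)] is

$$\eta'=\frac{\kappa'(q-p)\,m'}{p^2(q+1)+\kappa'p(q-p)} .$$

Since $\kappa'\le\min(1,\kappa)$, $m'\le p$, and $m'\le q/2$, we have

$$\frac{q-p}{\eta'}=\frac p{m'}\Big(\frac{pq}{\kappa'}+\frac p{\kappa'}+q-p\Big)\ge\frac{pq}\kappa+\frac{pq}{m'}\ge\frac{pq}\kappa+\max(q-p,\,2p)=\frac{q-p}\eta .$$

Thus $\eta\ge\eta'$ for all admissible $p$, $q$, and $\kappa$.
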